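# A Direct Proof of the Frontier Bound for Linear Markets on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the frontier bound of Kakade, Kearns, Ortiz, Pemantle and Suri. This theorem compares the equilibrium prices of a linear Fisher market on a finite bipartite network with those of a region bounded only by sellers or only by buyers. Our proof obtains both directions from the choices of a single buyer, with no algorithm, monotonicity lemma or auxiliary economy. Similar reasoning shows that, if the $n$ buyers have equal endowments, the price computed within distance $2m$ of a seller is correct to a factor of $n^{1/m}$, and that this exponent cannot be improved.

## 1 Introduction

Markets in which buyers spend fixed sums of money and have linear utilities are among the oldest and best understood models of exchange (see Gale [1960]). Kakade et al. [2004a] placed such classical economies on a network whose edges say who may trade with whom. Identical goods may then sell at different prices, and it is natural to ask how much of the network one must see in order to estimate a given price.

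The *frontier bound* of Kakade et al. [2004b] gives an answer. Cut a region out of the network and compute its equilibrium in isolation. If the boundary of the region consists of sellers, the resulting prices are lower bounds on the true ones. If it consists of buyers, they are upper bounds. This is the theorem behind that paper's local approximation method. Its proof has three layers. The first is the ascending-price algorithm of Devanur et al. [2002], together with the observation that it remains correct from other starting prices. The second is a monotonicity lemma deduced from the algorithm. The third applies the lemma to an auxiliary economy in which the outside buyers have no cash. The upper bound is left to a symmetric argument.

Other routes to monotonicity are known. In fair division, Bogomolnaia et al. [2016] and Segal-Halevi and Sziklai [2019] show that, with equal incomes, additional goods never hurt a buyer. Comparison theorems under gross substitutes are given by Berry et al. [2013] and, for set-valued demand, by Galichon et al. [2022]. The latter work with demand at the coordinatewise minimum and maximum of two price vectors. For the special markets that arise from graph orientations, Christiansen et al. [2024, Lemma 17] compare two equilibria by cancelling cycles in their difference and then following a path. To reach the frontier bound by any of these routes, one must first establish a comparison result for the market at hand and then translate each kind of frontier into its terms.

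In this paper we compare the local and global equilibria directly. The key observation is that *money can cross a frontier in only one direction*. Given this, a failure of the bound yields, by the pigeonhole principle, one buyer who moves her money toward a seller whose price went up and away from a seller whose price did not. No rational buyer does so. The argument covers both frontiers at once and allows arbitrary linear utilities and arbitrary positive endowments and supplies. It does not even use the existence or uniqueness of equilibrium.

The device of sorting goods by their change in price and counting the money spent on them is not ours. It is familiar from uniqueness and monotonicity arguments for linear markets (see Gale [1976], and Chaudhury et al. [2026] for a recent use). What we add is the one-way formulation, under which a single use of the device proves the whole theorem. We also show that repeating the comparison on growing neighborhoods bounds the error of the local approximation. We do not revisit the results of Kakade et al. [2004b] on random networks.

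## 2 Linear Markets on Networks

An *economy* consists of a finite bipartite graph $G$ of *buyers* and *sellers*, with the following data. Buyer $i$ has an *endowment* of $e_i>0$ in cash, and seller $j$ has a *supply* of $g_j>0$ units of a divisible good. Buyer $i$ may purchase only from her neighbors, and amounts $x_{ij}\ge 0$ give her utility $\sum_j u_{ij}x_{ij}$. The sellers may offer the same good or different goods.

Nonnegative prices $\{p_j\}$ and plans $\{x_{ij}\}$ form an *equilibrium* if every seller sells his whole supply and every buyer's plan is optimal among those she can afford. We refer to an equilibrium by its price vector, and say that $i$ *pays* $j$ if $p_jx_{ij}>0$.

Cutting out a region can leave a party with no useful trading partner, so we fix the usual conventions for this case. Buyers do not purchase goods that are worthless to them. We therefore delete edges with $u_{ij}=0$ and assume $u_{ij}>0$ on every edge. A buyer with no neighbor keeps her cash. A seller with no neighbor sells nothing and has price $0$. With these conventions an equilibrium always exists (Gale [1960]).

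We use only three properties of an equilibrium $p$.

1. **(E1)** Seller $j$ receives exactly $p_jg_j$.
2. **(E2)** A buyer $i$ who has a neighbor spends exactly $e_i$.
3. **(E3)** If $i$ pays $j$, then $p_j/u_{ij}\le p_k/u_{ik}$ for every neighbor $k$ of $i$.

The first is market clearing. For the others, note that a seller with a neighbor has a positive price, since otherwise that neighbor would have no optimal plan. If (E2) failed, the buyer could gain by spending her remaining cash. If (E3) failed, she could gain by moving money from $j$ to $k$.

## 3 Local and Global Prices: Theory

We now state our results. Complete proofs are in the Appendix.

A set $V'$ of vertices defines an *induced economy*, which keeps the edges inside $V'$ along with their utilities and the endowments and supplies of $V'$. We say that $V'$ has a *seller frontier* if every edge leaving $V'$ does so from a seller in $V'$. It has a *buyer frontier* if every such edge does so from a buyer in $V'$. Kakade et al. [2004b] phrase these conditions in terms of the last vertex of $V'$ on a path that ends outside $V'$. The two versions agree, since an edge is such a path and the last exit of such a path is an edge. Deleting worthless edges preserves either condition.

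**Theorem 1** *(Frontier Bound) Take any equilibrium of $G$ and any equilibrium of the economy induced on $V'$. If $V'$ has a seller frontier, then each seller in $V'$ has an induced price at most his price in $G$. If $V'$ has a buyer frontier, then each seller in $V'$ has an induced price at least his price in $G$.*

The set of all vertices has both kinds of frontier, so uniqueness of equilibrium prices is a special case.

The main application is to the ball of radius $r$ about a seller. This has a seller frontier for even $r$ and a buyer frontier for odd $r$, so successive balls bracket the true price. Kakade et al. [2004b] observed in simulations that the brackets close quickly on preferential attachment networks. The next theorem gives a guarantee for every network. Let
$$R=\frac{\sum_i e_i}{\min_i e_i},$$
where $i$ ranges over the buyers of $G$. If there are $n$ buyers with equal endowments, then $R=n$.

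**Theorem 2** *(Locality) Let $m\ge1$ be an integer, and let $V'$ contain every vertex within distance $2m$ of a seller $s$. Then each of the two equilibrium prices of $s$, in $G$ and in the economy induced on $V'$, is at most $R^{1/m}$ times the other.*

Thus for equal endowments and $0<\varepsilon\le1$, a radius of $O(\varepsilon^{-1}\log n)$ determines a price to a factor of $1+\varepsilon$, whatever the utilities and supplies.

The closest result we know concerns the *local density* of a vertex in an unweighted graph with $N$ vertices. Treat the vertices of that graph as sellers and its edges as buyers, with all parameters equal to $1$. The locally fair orientations of Christiansen et al. [2024] are then the equilibria, and by their Theorem 9 the local densities are the prices. Their Theorem 14 obtains a factor of $1+\varepsilon$ from a neighborhood of radius $\Theta(\varepsilon^{-2}\log^2N)$. Since $R\le N^2$ here, Theorem 2 gives radius $O(\varepsilon^{-1}\log N)$. Our proof uses the standard technique of ball growing, which Su and Vu [2019] apply to the maximum density.

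## 4 An Illustration on Layered Networks

We close with an example showing that the exponent in Theorem 2 is best possible, even for a single good with all utilities, endowments and supplies equal to $1$.

Fix integers $d\ge2$ and $m\ge1$, and write $M_t=1+d+\dots+d^t$, with $M_{-1}=0$. For $0\le t\le m$, take a layer $L_t$ of $d^t$ sellers and a layer $B_t$ of $d^t$ buyers. Arrange the layers in the order
$$L_0,\ B_0,\ L_1,\ B_1,\ \dots,\ L_m,\ B_m,$$
and join consecutive layers completely. There are $n=M_m<2d^m$ buyers. Every equilibrium price is $1$, since $B_t$ can buy exactly the supply of $L_t$.

The ball of radius $2m$ about the single seller in $L_0$ omits only $B_m$. In this ball every price is $c=M_{m-1}/M_m$. To see this, for each $t<m$ let $B_t$ pay a total of $(1-c)M_t$ to $L_{t+1}$ and the rest of its cash to $L_t$, spreading payments evenly over the edges. This is feasible because $(1-c)M_t=d^mM_t/M_m\le d^t$. For $t<m$, layer $L_t$ receives
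$$d^t-(1-c)M_t+(1-c)M_{t-1}=cd^t,$$
and $L_m$ receives $(1-c)M_{m-1}=cd^m$. So the market clears, and the plans are optimal because all prices are equal.

The local estimate is therefore too low by the factor $1/c>d>(n/2)^{1/m}$, while Theorem 2 allows at most $n^{1/m}$.

## 5 Appendix

We now prove the two theorems, using only (E1)–(E3).

### 5.1 The Direction of the Error

**Proof:** (of Theorem 1) Name the two equilibria so that the claim reads $q_j\le p_j$. Thus $q$ is the induced equilibrium for a seller frontier, and $p$ is the induced equilibrium for a buyer frontier. In both cases,
$$\text{no money enters } V' \text{ at } q, \quad\text{and}\quad \text{no money leaves } V' \text{ at } p. \tag{$*$}$$
Indeed, the induced economy has no outside parties, and in $G$ money can only enter through a seller frontier and only leave through a buyer frontier.

Let $S$ be the set of sellers $j\in V'$ with $q_j>p_j$, and suppose it is nonempty. By (E1), $S$ receives more money at $q$ than at $p$. At $q$ all of it comes from $V'$, so some buyer $i\in V'$ pays $S$ more at $q$ than at $p$. In particular, she pays some $j\in S$ at $q$. At $p$ she spends less than $e_i$ on $S$, yet by (E2) and $(*)$ she spends $e_i$ within $V'$. So she pays some $k\in V'\setminus S$ at $p$. Using in turn $k\notin S$, (E3) at $p$, and $j\in S$, we get
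$$\frac{q_k}{u_{ik}}\ \le\ \frac{p_k}{u_{ik}}\ \le\ \frac{p_j}{u_{ij}}\ <\ \frac{q_j}{u_{ij}}.$$
Since $i$ pays $j$ at $q$, this contradicts (E3). □

The proof uses the frontier only through $(*)$, so it is enough for the frontier condition to hold on those edges that carry money in the equilibrium of $G$. The second paragraph also proves the monotonicity lemma of Kakade et al. [2004b] for positive endowments and supplies. Take $V'$ to be all vertices, and let the economy of $q$ have weakly smaller endowments and weakly larger supplies than that of $p$. Reading $e_i$ as the larger endowment, every step remains valid.

### 5.2 The Size of the Error

**Proof:** (of Theorem 2) If $s$ has no neighbor, both prices are $0$. Otherwise both are positive. Call the two equilibria $p$ and $q$, in either order, and put $\lambda=q_s/p_s$. It suffices to show that $\lambda^m\le R$.

For $0\le t\le m$, let $S_t$ be the set of sellers $j$ within distance $2t$ of $s$ for which $q_j\ge\lambda p_j$. Let $a_t$ be the total endowment of the buyers who pay some member of $S_t$ at $q$. Since $s\in S_0$, we have $a_0\ge\min_i e_i$. Also $a_m\le\sum_i e_i$.

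Let $t<m$, and suppose that $i$ pays some $j\in S_t$ at $q$. Then $i$ and all her neighbors are within distance $2t+2$ of $s$, so they belong to both economies. If she pays $k$ at $p$, then by (E3) at $q$ and at $p$,
$$\frac{q_k}{u_{ik}}\ \ge\ \frac{q_j}{u_{ij}}\ \ge\ \lambda\frac{p_j}{u_{ij}}\ \ge\ \lambda\frac{p_k}{u_{ik}},$$
and hence $k\in S_{t+1}$. By (E2), every buyer counted in $a_t$ therefore spends her whole endowment on $S_{t+1}$ at $p$. Applying (E1) in both economies gives
$$\lambda a_t\ \le\ \lambda\sum_{k\in S_{t+1}}p_kg_k\ \le\ \sum_{k\in S_{t+1}}q_kg_k\ \le\ a_{t+1}.$$
It follows that $\lambda^m\le a_m/a_0\le R$. □
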